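# Any convergence curve is possible for the Barzilai–Borwein method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic termination is usually given to the Barzilai–Borwein (BB) method by inserting special stepsizes, which can be computed from earlier stepsizes and gradient norms. We ask when the method terminates without this help, and what its gradient norms can do beforehand. We determine all terminating runs of a family of delayed gradient methods. We then show that any $n+1$ positive numbers are the gradient norms of a BB run that solves an $n$-dimensional strictly convex quadratic problem at the next step. For the long BB stepsize, the function values can be prescribed instead, but the distances to the solution cannot. We find the exact threshold between these cases. The condition number needed for a given curve is bounded above and below, with sharp exponents. With a fixed condition number and an exact initial line search, arbitrarily many prescribed pieces can be joined in one run. Consequences for adaptive BB methods are also given.

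## 1. Introduction

Consider the gradient method $x_{k+1}=x_k-\alpha_kg_k$, where $g_k=\nabla f(x_k)$, for the problem

$$\min_x\ f(x)=\tfrac12x^{\mathsf T}Ax-b^{\mathsf T}x, \tag{1.1}$$

with $A$ symmetric positive definite. After an initial stepsize $\alpha_1>0$, let

$$\alpha_k=\frac{g_{k-1}^{\mathsf T}\psi(A)g_{k-1}}{g_{k-1}^{\mathsf T}\psi(A)Ag_{k-1}},\qquad k\ge2, \tag{1.2}$$

where $\psi$ is positive and continuous on $(0,\infty)$. The choices $\psi(z)=1$ and $\psi(z)=z$ give the long and short stepsizes $\alpha_k^{BB1}$ and $\alpha_k^{BB2}$ of Barzilai and Borwein [2].

Much work has gone into stepsizes that force finite termination. Yuan [15] found one for the steepest descent (SD) method in two dimensions, and Xie et al. [12] extended it to three. Huang, Dai and Liu treated the BB method in two dimensions [6] and the family (1.2) in three [7]. Their key observation [7, Corollary 3.1] is that stepsizes and gradient norms determine a $3\times3$ projection of $A$. Zhou, Gu and Yuan [17] recover spectral moments from such scalars for any number of iterations.

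This suggests an inverse question. *Which lists of gradient norms come from a quadratic problem, and which of them can end in zero when no special stepsize is inserted?*

The known theory mainly concerns rates. The BB method converges on (1.1) [11], and does so $R$-linearly [3, 9]. Yang and Yuan determined its worst-case asymptotic rate [13]. They also constructed a Lyapunov function that decreases even when the gradient norm rises repeatedly [14]. Li, Jiang and Hong [8] excluded superlinear convergence on open sets of problems.

For Krylov methods the inverse question is classical. The residual norms of the conjugate gradient method can be arbitrary [5, Section 18], [10], and any nonincreasing curve is possible for GMRES [4]. Our question is modelled on those results. Their constructions rest on orthogonality relations that BB gradients do not have, and we know of no counterpart for (1.2).

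In this paper we give one. For either BB stepsize, every finite list of positive gradient norms, followed by zero, occurs. The proof runs the method backwards and creates one eigenvalue at each step. For BB1, if $r_k$ are the successive ratios of the norms and $P=\prod(1+r_k)$, the least possible condition number lies between $P^{2/3}$ and $P$.

Section 2 classifies the terminating runs and decides which error measures can be prescribed. Section 3 deals with the condition number, the SD initial step and adaptive methods. Section 4 states what remains open. Arithmetic is exact throughout.

## 2. Terminating runs and their convergence curves

We use the description of gradient methods by spectral measures, which goes back to Akaike [1]. Take $A$ diagonal, fix $s\in\mathbb R$, and put $\|g\|_s^2=g^{\mathsf T}A^sg$. Then

$$\|g_k\|_0=\|g_k\|,\qquad \|g_k\|_{-1}^2=2\big(f(x_k)-f(x^*)\big),\qquad \|g_k\|_{-2}=\|x_k-x^*\|.$$

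Define

$$\theta_k=\frac1{\alpha_k},\qquad \mu_k=\sum_i\lambda_i^s\big(g_k^{(i)}\big)^2\delta_{\lambda_i},\qquad \chi(z)=z^{-s}\psi(z),$$

where $\delta_\lambda$ is the unit mass at $\lambda$. The method (1.2) becomes

$$\mu_{k+1}=\Big(1-\frac{\lambda}{\theta_k}\Big)^2\mu_k,\qquad \int\chi(\lambda)(\lambda-\theta_{k+1})\,d\mu_k=0. \tag{2.1}$$

Thus $\theta_{k+1}$ is the $\chi$-weighted mean of $\mu_k$. Every nonzero finitely supported measure on $(0,\infty)$ is the measure $\mu_1$ of some problem and starting point.

When $g_k\ne0$, let $\nu_k$ be $\mu_k$ normalized to mass one, and let $r_k=\|g_{k+1}\|_s/\|g_k\|_s$. Then

$$r_k^2=\int(1-\lambda/\theta_k)^2\,d\nu_k. \tag{2.2}$$

### 2.1. Quadratic termination without special stepsizes

We first reverse one step. Let $\mu'$ be finitely supported in $[\theta,\infty)$, with some mass above $\theta$. For $0<t<\theta$, put

$$B_t\mu'=\frac{t^2}{(\lambda-t)^2}\,\mu'+a\,\delta_t,\qquad a=\frac{t^2}{\chi(t)(\theta-t)}\int\frac{\chi(\lambda)(\lambda-\theta)}{(\lambda-t)^2}\,d\mu'>0. \tag{2.3}$$

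This is the only measure $\mu$ that satisfies $(1-\lambda/t)^2\mu=\mu'$ and has weighted mean $\theta$. Indeed, the first condition fixes $\mu$ away from $t$, and the second fixes its mass at $t$. The same formula applies when $t>\theta$ and $\mu'$ is supported in $(0,\theta]$ with some mass below $\theta$.

**Theorem 2.1.** *Let $\lambda_1<\dots<\lambda_n$, $n\ge2$, be the atoms of $\mu_1$. The method (1.2) terminates if and only if*

$$(\theta_1,\dots,\theta_{n-1})=(\lambda_1,\dots,\lambda_{n-1})\quad\text{or}\quad(\theta_1,\dots,\theta_{n-1})=(\lambda_n,\dots,\lambda_2).$$

*In that case $g_{n+1}\ne0=g_{n+2}$, the sequence $\theta_1,\dots,\theta_{n+1}$ is strictly monotone, and $\theta_{n+1}$ is the remaining eigenvalue.*

*Conversely, every strictly monotone positive sequence $\theta_1,\dots,\theta_{n+1}$ belongs to such a run, and $\mu_1$ is unique up to a factor.*

*Proof.* Suppose that one of the two conditions holds. Then $\mu_{n-1}$ has two atoms and $\mu_n$ has one, say $\Lambda$. The number $\theta_n$ lies strictly between the two atoms, so $g_{n+1}\neq0$. Next $\theta_{n+1}=\Lambda$, so $g_{n+2}=0$.

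Now suppose that $g_N\ne0=g_{N+1}$. Step $k$ can remove only an atom at $\theta_k$. Hence $N\ge2$, $\nu_N=\delta_{\theta_N}$ and $\theta_{N-1}\ne\theta_N$. The measure $\nu_{N-1}$ is supported in $\{\theta_{N-1},\theta_N\}$ and has weighted mean $\theta_N$. It therefore equals $\delta_{\theta_N}$.

Assume $\theta_{N-1}<\theta_N$; the other case is symmetric. We argue downwards from $k=N-2$. Suppose that $\mu_{k+1}$ is supported in $[\theta_{k+1},\infty)$, with some mass above $\theta_{k+1}$. Since $\mu_k$ has weighted mean $\theta_{k+1}$, it must have an atom below $\theta_{k+1}$. This atom is absent from $\mu_{k+1}$, so it is $\theta_k$, and the induction continues. The atoms of $\mu_1$ are thus $\theta_1<\dots<\theta_{N-2}$ and $\theta_N$. In particular $N=n+1$.

For the converse, start with $\mu_n=\delta_{\theta_{n+1}}$ and apply (2.3) with $t=\theta_k$ and $\theta=\theta_{k+1}$, for $k=n-1,\dots,1$. ∎

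We call a terminating run *increasing* or *decreasing* according to the order of its $\theta_k$. For example, let $A=\operatorname{diag}(1,2,4)$, $g_1=(\sqrt2,3,1)^{\mathsf T}$ and $\alpha_1=1$. The BB1 stepsizes are $1/2$, $1/3$, $1/4$, and

$$g_2=(0,-3,-3)^{\mathsf T},\qquad g_3=(0,0,3)^{\mathsf T},\qquad g_4=(0,0,-1)^{\mathsf T},\qquad g_5=0.$$

### 2.2. Prescribing the convergence curve

The position $t$ of the new eigenvalue in (2.3) is free. We use it to prescribe one ratio.

**Lemma 2.2.** *Assume that*

$$z^{s+2}/\psi(z)\to0\qquad\text{as } z\downarrow0. \tag{2.4}$$

*Let $\nu'\ne\delta_\theta$ be a finitely supported probability measure on $[\theta,\infty)$, and let $r>0$. Then $r^2B_t\nu'$ is a probability measure for some $t\in(0,\theta)$. If $z^{s+2}/\psi(z)$ is nondecreasing, this $t$ is unique and depends continuously on the data.*

*Proof.* The mass of $B_t\nu'$ is

$$M(t)=\int\frac{t^2}{(\lambda-t)^2}\,d\nu'+\frac{t^{s+2}}{\psi(t)}\,\frac1{\theta-t}\int\frac{\chi(\lambda)(\lambda-\theta)}{(\lambda-t)^2}\,d\nu'. \tag{2.5}$$

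This function is continuous on $(0,\theta)$, and it tends to zero as $t\downarrow0$ by (2.4). As $t\uparrow\theta$, the last integral has a positive limit, so $M(t)\to\infty$. Hence $M(t)=r^{-2}$ has a solution.

Under the extra assumption, $M$ is strictly increasing in $t$ and continuous in the data. The remaining claims follow. ∎

**Theorem 2.3.** *Assume (2.4), and let $c_1,\dots,c_{n+1}$ be any positive numbers, $n\geq1$. There are an $n$-dimensional problem (1.1), a starting point and an initial stepsize for which (1.2) gives*

$$\|g_k\|_s=c_k\quad(1\le k\le n+1),\qquad g_{n+2}=0.$$

*If $z^{s+2}/\psi(z)$ is nondecreasing, exactly one pair $(\mu_1,\theta_1)$ gives an increasing run with this curve and with $\theta_{n+1}=1$. It depends continuously on the curve.*

*Proof.* Put $r_k=c_{k+1}/c_k$ and

$$\theta_{n+1}=1,\qquad \theta_n=\frac1{1+r_n},\qquad \nu_n=\nu_{n+1}=\delta_1.$$

For $k=n-1,\dots,1$, apply Lemma 2.2 to $\nu_{k+1}$, $\theta_{k+1}$ and $r_k$. Set $\theta_k=t$ and $\nu_k=r_k^2B_t\nu_{k+1}$. The new measure is supported in $[\theta_k,\infty)$ and differs from $\delta_{\theta_k}$, so the lemma applies again.

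The measures $\mu_k=c_k^2\nu_k$ satisfy (2.1), with $\mu_{n+2}=0$, and $\mu_1$ has $n$ atoms $\lambda_i$. Take

$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad b=0,\qquad x_1^{(i)}=\lambda_i^{-1-s/2}\,\mu_1(\{\lambda_i\})^{1/2},\qquad \alpha_1=1/\theta_1.$$

By Theorem 2.1 and the uniqueness in (2.3), every increasing run with this curve arises in this way. The last assertion follows from Lemma 2.2. ∎

In a decreasing run all atoms of $\nu_k$ lie in $(0,\theta_k]$, so every $r_k$ is below one. Hence, if a terminating BB curve of gradient norms fails to decrease even once, it determines the eigenvalues present in $g_1$ up to a common factor.

For power weights, condition (2.4) is also necessary.

**Theorem 2.4.** *Let $\psi(z)=z^p$. Every finite positive list followed by zero is a curve $\|g_k\|_s$ of (1.2) if and only if $p<s+2$. If $p=s+2$, then every run, terminating or not, satisfies*

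$$r_k\ge1\ \text{ and }\ r_{k+1}\ge8\quad\Longrightarrow\quad r_{k+2}>\frac1{2r_{k+1}(r_{k+1}+2)}. \tag{2.6}$$

*Proof.* Sufficiency is Theorem 2.3. Let $e=p-s\ge2$, and suppose $r_k\ge1$. Write $t=\theta_k$ and $m_j=\int\lambda^j\,d\nu_k$. Log-convexity of moments gives

$$\theta_{k+1}=m_{e+1}/m_e\ge m_3/m_2.$$

By (2.2), we have $m_2\ge2tm_1$ and $\sqrt{m_2}\le(1+r_k)t$. Therefore

$$\int\lambda\,d\nu_{k+1}=\frac{m_3-2tm_2+t^2m_1}{r_k^2t^2}\le\frac{\theta_{k+1}m_2}{r_k^2t^2}\le4\theta_{k+1}. \tag{2.7}$$

If the curve $1,1,4,0$ occurred, $\nu_2$ would be a point mass, by the proof of Theorem 2.1. Then (2.7) would give $r_2\le3$, whereas $r_2=4$.

Now let $e=2$, and suppose also that $r_{k+1}\ge8$. Scale $A$ so that $\theta_{k+1}=1$, and let $\hat m_j$ denote the moments of $\nu_{k+1}$. Then $\hat m_1\le4$ and $\hat m_2\ge(r_{k+1}-1)^2\ge49$. Moreover $\theta_{k+2}=\hat m_3/\hat m_2\ge\hat m_2/\hat m_1$. It follows that

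$$\int(1-\lambda)\Big(1-\frac\lambda{\theta_{k+2}}\Big)(1+\lambda)\,d\nu_{k+1}=1-\frac{\hat m_1}{\theta_{k+2}}\ge1-\frac{16}{49}>\frac12.$$

By the Cauchy–Schwarz inequality, the left side is at most $r_{k+1}r_{k+2}(r_{k+1}+2)$. ∎

Table 1 lists the outcome for the usual error measures.

**Table 1.** *Can every terminating curve be prescribed?*

| stepsize | gradient norm | function value gap | distance to $x^*$ |
|---|---|---|---|
| BB1 | yes | yes | no |
| BB2 | yes | no | no |

## 3. Application to the BB method

From now on $s=0$, and the stepsize is $\alpha_k^{BB1}$ unless stated otherwise. Thus $\theta_{k+1}$ is the ordinary mean of $\mu_k$. For a list $R=(r_1,\dots,r_n)$ of positive numbers, put

$$P(R)=\prod_{k=1}^n(1+r_k).$$

### 3.1. The condition number of a curve

**Theorem 3.1.** *Consider a terminating run with $n\ge2$ and nonzero ratios $R=(r_1,\dots,r_n)$, and let $\kappa=\lambda_n/\lambda_1$. Then $\kappa\ge P(R)^{2/3}$. For the increasing run with these ratios,*

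$$P(R)^{2/3}\le\kappa\le P(R).$$

*Neither exponent can be improved.*

*Proof.* For $k\le n-1$, (2.1) and (2.2) give

$$\int(\lambda-\theta_k)\,d\nu_k=\theta_{k+1}-\theta_k,\qquad \int(\lambda-\theta_k)^2d\nu_k=r_k^2\theta_k^2,$$

$$\int(\lambda-\theta_k)^3d\nu_k=r_k^2\theta_k^2(\theta_{k+2}-\theta_k).$$

By Theorem 2.1, $\lambda-\theta_k$ does not change sign on the support of $\nu_k$. Two applications of the Cauchy–Schwarz inequality yield

$$(\theta_{k+1}-\theta_k)^2\le r_k^2\theta_k^2\le(\theta_{k+1}-\theta_k)(\theta_{k+2}-\theta_k). \tag{3.1}$$

Let $q_k>1$ be the larger of $\theta_{k+1}/\theta_k$ and its reciprocal, so that $\kappa=q_1\cdots q_n$. For either order, the right inequality in (3.1) implies $r_k^2\le(q_k-1)(q_kq_{k+1}-1)$. Since $1+\sqrt{uv}\le\sqrt{(1+u)(1+v)}$ for $u,v\geq0$, we obtain

$$1+r_k\le q_k\sqrt{q_{k+1}},\qquad k\le n-1.$$

Also $1+r_n\le q_n$, with equality in an increasing run. Multiplying these inequalities gives $P(R)\le\kappa^{3/2}$. In an increasing run, the left inequality in (3.1) gives $q_k\le1+r_k$, so $\kappa\le P(R)$.

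For sharpness, take increasing runs with $n=2$. By Theorem 2.1, $q_1,q_2>1$ are arbitrary. The right inequality in (3.1) is now an equality, so

$$r_1^2=(q_1-1)(q_1q_2-1),\qquad r_2=q_2-1.$$

If $q_1=2$ and $q_2\to\infty$, then $P(R)\sim\kappa^{3/2}/2$. If $q_1$ is fixed and $q_2\to1$, then $P(R)/\kappa\to1$. ∎

For instance, the gradient norm can stay exactly constant for $n$ steps and then vanish. The least condition number for which this happens lies between $2^{2n/3}$ and $2^n$. For $n=2$, an example is $A=\operatorname{diag}(1,3)$, $g_1=(\sqrt3,1)^{\mathsf T}$, $\alpha_1=1$.

The upper bound also lets us pass to infinite curves.

**Corollary 3.2.** *Let $c_k>0$ for all $k\ge1$, and suppose that $P=\prod_{k\ge1}(1+c_{k+1}/c_k)$ is finite. Then $\|g_k\|=c_k$ for all $k$ in some BB run on a Hilbert space, with $I\preceq A\preceq PI$.*

*Proof.* For each $n\ge2$, take the increasing run for $c_1,\dots,c_{n+1}$, scaled so that $\theta_1=1$. Its initial measure has mass $c_1^2$ and is supported in $[1,P]$. A subsequence of these measures converges weakly to some $\mu$.

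Let $A$ be multiplication by $\lambda$ on $L^2(\mu)$, and take $g_1=1$ and $\alpha_1=1$. By induction in (2.1), each pair $(\mu_k,\theta_k)$ of this run is the limit of the corresponding pairs along the subsequence. The means pass to the limit because the masses equal $c_k^2>0$. ∎

### 3.2. A fixed condition number and the SD initial step

Terminating runs need a special first stepsize. With the usual choice $\alpha_1=\alpha_1^{SD}$, Theorem 2.1 excludes termination unless $g_1$ is an eigenvector. Moreover $\alpha_2=\alpha_1$, so $\|g_2\|^2=g_1^{\mathsf T}g_3$ and hence $r_1\le r_2$.

The next theorem shows that giving up the first ratio is enough. By giving up three more from time to time, we can continue for as long as we wish without raising the condition number.

**Theorem 3.3.** *Let $\kappa>1$. Let $R_1,\dots,R_J$ be finite lists of positive numbers, each of length at least two and each with $P(R_j)<\kappa$. There are a problem (1.1) with spectrum in $[1,\kappa]$ and a starting point for which the BB method with $\alpha_1=\alpha_1^{SD}$ has ratios beginning*

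$$*,\ R_1,\ *,*,*,\ R_2,\ *,*,*,\ \dots,\ R_J, \tag{3.2}$$

*where each $*$ is an unspecified positive number.*

*Proof.* Call $(\mu_k,\theta_k)$ the state of a run. Multiplying its measure by a constant changes no later stepsize or ratio. As long as the gradients are nonzero, later states depend continuously on it, with measures on $[1,\kappa]$ given the weak topology.

*Step 1: the pieces.* Let $\rho^*$ be the vector of all entries of $R_1,\dots,R_J$. For $\rho$ near $\rho^*$, take the increasing terminating run whose ratios form the $j$th block of $\rho$. Scale it so that its first reciprocal stepsize is a constant $t_j$, and call its initial probability measure $\nu^j$.

By Theorem 3.1, we can choose the $t_j$ so that, at $\rho^*$, all reciprocal stepsizes of these $J$ runs are distinct and lie in $(1,\kappa)$. Surround them by disjoint compact intervals in $(1,\kappa)$. Choose a closed ball $\mathcal B$ about $\rho^*$ on which each stays in the interior of its interval.

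Everything below is continuous in $\rho\in\mathcal B$. All limits are uniform on $\mathcal B$, by compactness and the separation of the intervals.

*Step 2: splitting an atom.* Let $\omega=a\delta_t+\omega'$, where $a>0$ and $\omega'$ is supported away from $t$. Let $h$ be positive and continuous near the support of $\omega$. For small $\eta>0$, put

$$\omega^\eta=\frac{\omega'}{(\lambda-t)^2}+\frac a{\eta^2}\big(\beta\,\delta_{t-\eta}+(1-\beta)\,\delta_{t+\eta}\big),$$

where

$$\beta=\frac{h(t+\eta)+\frac\eta a\int\frac{h(\lambda)}{\lambda-t}\,d\omega'}{h(t-\eta)+h(t+\eta)}.$$

As $\eta\to0$ we have $\beta\to1/2$, so $\omega^\eta$ is a positive measure. The choice of $\beta$ makes the mean of $h\omega^\eta$ exactly $t$. The normalization of $\omega^\eta$ tends to $\delta_t$, and $(\lambda-t)^2\omega^\eta\to\omega$. Consequently

$$\text{the state following }(\omega^\eta,t)\text{ tends to }(t^{-2}\omega,\,t). \tag{3.3}$$

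*Step 3: joining the pieces.* We show, downwards in $j$, that for every tolerance there is a finitely supported measure $\omega_j$ with two properties:

- It equals $\nu^j$ plus a measure supported in the intervals of the later blocks.
- The run from $(\omega_j,t_j)$ reproduces blocks $j,\dots,J$ of $\rho$ within the tolerance, with three positive ratios between consecutive blocks.

For $j=J$, take $\omega_J=\nu^J$. Suppose that $\omega_{j+1}$ has been constructed for half the tolerance. Let $\theta_1,\dots,\theta_N$ be the reciprocal stepsizes of the $j$th terminating run. Put $\theta_{N+1}=\theta_N$, which is the mean of its last nonzero measure. Define

$$\pi(\lambda)=\prod_{k=1}^{N+1}(1-\lambda/\theta_k),\qquad h(\lambda)=(1-\lambda/\theta_N)^{-2},\qquad \omega_j=\nu^j+\varepsilon\,\pi^{-2}\omega_{j+1}^\eta,$$

where $\omega_{j+1}$ is split at $t_{j+1}$ using this $h$. For small $\eta$, the polynomial $\pi$ has no zero on the support of $\omega_{j+1}^\eta$.

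Fix $\eta$, and let $(\mu_k(\varepsilon),\theta_k(\varepsilon))$ be the run from $(\omega_j,t_j)$. For $k\le N+1$, the number $\theta_k(\varepsilon)$ is a rational function of $\varepsilon$ that is regular at zero. Hence $\theta_k(\varepsilon)=\theta_k+O(\varepsilon)$, and the first $N-1$ ratios tend to block $j$.

Every atom of $\nu^j$ is among $\theta_1,\dots,\theta_N$, so its mass in $\mu_{N+1}(\varepsilon)$ is $O(\varepsilon^2)$. Therefore, as $\varepsilon\to0$,

$$\varepsilon^{-1}\mu_{N+1}(\varepsilon)\to h\,\omega_{j+1}^\eta,\qquad \big(\varepsilon^{-1}\mu_{N+2}(\varepsilon),\,\theta_{N+2}(\varepsilon)\big)\to(\omega_{j+1}^\eta,\,t_{j+1}).$$

Choose $\eta$ small and then $\varepsilon$ small. By (3.3), state $N+3$ is as close as we like to $(\omega_{j+1},t_{j+1})$, up to a factor in the measure. The three intervening ratios are $r_N,r_{N+1},r_{N+2}$. This completes the induction.

*Step 4: the initial step and exactness.* Split $\omega_1$ at $t_1$ with $h=1$, and start from $(\omega_1^\eta,t_1)$. The mean of $\omega_1^\eta$ is $t_1$, so the first step is the SD step.

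Let $G(\rho)$ collect the ratios of this run at the unstarred positions of (3.2). By (3.3) and Step 3, we can make $\|G(\rho)-\rho\|$ smaller than the radius of $\mathcal B$ throughout $\mathcal B$. The continuous map $\rho\mapsto\rho^*+\rho-G(\rho)$ then sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and there $G(\rho)=\rho^*$. ∎

For example, let $\ell\ge2$ and $2^\ell<\kappa$, and take blocks of $\ell$ numbers slightly above one. The gradient norm then increases in $\ell$ out of every $\ell+3$ iterations, over an arbitrarily long run. By continuity, this persists on an open set of problems and starting points.

### 3.3. Adaptive methods

Adaptive methods take the long BB step unless $\alpha_k^{BB2}/\alpha_k^{BB1}<\tau$, where $\tau\in(0,1)$. In that event the ABB method [16] uses $\alpha_k^{BB2}$. The method of [7, Section 3.1] instead uses a short step built from its three-dimensional termination stepsize.

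Put $u_k=\theta_k^{-1}\int\lambda\,d\nu_k$. For any stepsizes, (2.2) gives

$$\frac{\alpha_{k+1}^{BB2}}{\alpha_{k+1}^{BB1}}=\frac{u_k^2}{r_k^2+2u_k-1}. \tag{3.4}$$

For fixed $r_k>0$, the right side is strictly increasing in $u_k\ge1$.

**Theorem 3.4.** *Fix $\tau\in(0,1)$.*

(i) *For the ABB method with a suitable initial stepsize, any $n+1$ positive numbers followed by zero are the gradient norms on some $n$-dimensional problem.*

(ii) *Theorem 3.3 holds for the method of [7] with constant threshold $\tau$, provided that every prescribed ratio is at most $\sqrt{1/\tau-1}$. In particular, for $\tau\le1/2$, every finite nonincreasing positive list occurs as $\|g_2\|,\|g_3\|,\dots$.*

*Proof.* (i) We repeat the proof of Theorem 2.3, choosing the weight at each backward step. Given $\nu_{k+1}$, $\theta_{k+1}$ and $r_k$, let $t'$ and $t''$ be the points given by Lemma 2.2 for $\psi(z)=1$ and $\psi(z)=z$. Since $\lambda/t>1$ in (2.5), the second mass function is the larger. Hence $t''<t'$.

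For either choice of $t$, (2.3) gives

$$u_k=1+r_k^2\int\frac t{\lambda-t}\,d\nu_{k+1},$$

which increases with $t$. The quotient (3.4) is therefore smaller at $t''$ than at $t'$. If it is at least $\tau$ at $t'$, choose $t'$. Otherwise it is below $\tau$ at $t''$, and we choose $t''$. In both cases the ABB rule returns $\alpha_{k+1}=1/\theta_{k+1}$. At the final step the two BB stepsizes coincide, because $\nu_n$ is a point mass.

(ii) The method of [7] begins with an SD step and three BB1 steps. It is enough to keep (3.4) above $\tau$ in the proof of Theorem 3.3, since the method then coincides with BB1.

In an increasing terminating run we have $u_k=\theta_{k+1}/\theta_k>1$ at every prescribed position. So (3.4) strictly exceeds $1/(1+r_k^2)\ge\tau$. This persists when $\mathcal B$ and the perturbations are small. At each starred position, $\nu_k$ is arbitrarily close to a point mass, so the quotient is arbitrarily close to one. ∎

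The constant threshold $\tau=1/2$ is the setting used in [7] for two of its five sets of test problems. Part (ii) works by keeping the short step from being selected. It therefore holds for any replacement of that step, whatever its dimension of termination.

## 4. Conclusion and discussion

The unmodified BB method has terminating runs in every dimension. They remove the eigenvalues in monotone order, and up to scaling the increasing ones correspond one-to-one to finite positive curves. Without information on the problem, no finite list of gradient norms can be ruled out for the BB method, and none rules out termination at the next step. These are existence results about problems and starting points, and they do not give a faster algorithm.

Two questions remain open. First, we have not characterized the nonterminating curves that are possible for a fixed condition number. Theorem 3.3 supplies many of them, but its construction makes large drops between the pieces. Second, Theorem 3.4(ii) does not cover long runs with the dynamic threshold of [7], which eventually forces a short step. It would be of interest to know which curves survive when the three-dimensional termination stepsize is used repeatedly.

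## References

[1] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.

[2] J. Barzilai and J. M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal., 8 (1988), pp. 141–148.

[3] Y.-H. Dai and L.-Z. Liao, *R-linear convergence of the Barzilai and Borwein gradient method*, IMA J. Numer. Anal., 22 (2002), pp. 1–10.

[4] A. Greenbaum, V. Pták and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[5] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[6] Y.-K. Huang, Y.-H. Dai and X.-W. Liu, *Equipping the Barzilai–Borwein method with the two dimensional quadratic termination property*, SIAM J. Optim., 31 (2021), pp. 3068–3096.

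[7] Y.-K. Huang, Y.-H. Dai and X.-W. Liu, *A mechanism of three-dimensional quadratic termination for the gradient method with applications*, arXiv:2212.07255, 2022.

[8] D. Li, X. Jiang and M. Hong, *Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$*, arXiv:2607.21579, 2026.

[9] D. Li and R. Sun, *On a faster R-linear convergence rate of the Barzilai–Borwein method*, arXiv:2101.00205, 2021.

[10] G. Meurant, *On prescribing the convergence behavior of the conjugate gradient algorithm*, Numer. Algorithms, 84 (2020), pp. 1353–1380.

[11] M. Raydan, *On the Barzilai and Borwein choice of steplength for the gradient method*, IMA J. Numer. Anal., 13 (1993), pp. 321–326.

[12] Y. Xie, J.-P. Liu, C. Sun and Y.-X. Yuan, *New gradient methods with 3-dimensional quadratic termination*, arXiv:2602.13141, 2026.

[13] S. Yang and Y.-X. Yuan, *The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces*, arXiv:2608.07839, 2026.

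[14] S. Yang and Y.-X. Yuan, *Lyapunov functions and R-linear convergence for quadratic Barzilai–Borwein dynamics*, arXiv:2609.12084, 2026.

[15] Y.-X. Yuan, *A new stepsize for the steepest descent method*, J. Comput. Math., 24 (2006), pp. 149–156.

[16] B. Zhou, L. Gao and Y.-H. Dai, *Gradient methods with adaptive step-sizes*, Comput. Optim. Appl., 35 (2006), pp. 69–86.

[17] Y. Zhou, R. Gu and Y.-X. Yuan, *Structured spectral step-sizes and rebound-aware ordering for gradient methods*, arXiv:2606.25311, 2026.
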